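# Online Recalibration for Arbitrary and Unknown Proper Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

An online recalibrator turns the forecasts of a black-box model into calibrated probabilities while giving up little accuracy, even on adversarial data. Kuleshov and Ermon showed that this is possible for one bounded proper loss that satisfies continuity conditions. Hu, Tian and Yang reached calibration error $\epsilon$ and average excess loss $\epsilon^2$ in an optimal $O(\epsilon^{-3})$ rounds for one Lipschitz loss, and asked whether the Lipschitz condition is needed. We show that this rate holds for **every** proper loss, including discontinuous losses and the log-loss. The loss need not be known: our algorithm takes a prior over decision thresholds and bounds the regret of all proper losses at once by their relative entropy to that prior. For the family of $L$-Lipschitz proper losses with values in $[0,1]$, and for $T=\Omega(\epsilon^{-3})$, the optimal cumulative regret at calibration error $\epsilon$ is $\Theta(\min\{\epsilon^{-1}\log L,\sqrt{T\log L},T\})$. Finally, we characterize the uniformly bounded families of proper losses that a single recalibrator can serve.

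## 1 Introduction

A probabilistic forecast is useful when it is both informative and calibrated, meaning that events announced with probability $p$ occur a fraction $p$ of the time. Recalibration adds the second property to a model that already has the first. This paper studies the accuracy lost in doing so when outcomes are binary and may be chosen by an adversary.

**Background.** Kuleshov and Ermon (2017) introduced online recalibration. Their main theorem makes both the calibration error and the average excess loss asymptotically smaller than $\epsilon$. It applies to a bounded proper loss that satisfies Lipschitz-type conditions on a grid. Okoroafor, Kleinberg and Sun (2024) improved the rate. Hu, Tian and Yang (2026) obtained calibration error $\epsilon$ and average excess loss $\epsilon^2$ in $\mathrm{poly}(L)\,\epsilon^{-3}$ rounds for a given $L$-Lipschitz proper loss. They also proved that $\Omega(\epsilon^{-3})$ rounds are necessary for the squared loss. Their Remark 1 leaves open whether a Lipschitz assumption is necessary, and points out that it excludes the log-loss.

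**Recalibration without a fixed loss.** Every proper loss is a mixture of the losses of decision makers who act when the forecast passes a threshold. We control the regret of all these decision makers together. This removes the regularity assumptions, and it lets one sequence of forecasts serve many losses.

**Example.** A hospital publishes a risk score stored in $b$ bits. Each clinician treats a patient when the score exceeds a personal threshold, so each has a different discontinuous loss, unknown to the hospital. Over $T$ patients, our method has average calibration error $O(T^{-1/3})$. Compared with using the original score, every clinician incurs a total extra loss of only $O(T^{1/3}(b+\log T))$.

**Contributions.** Our results are the following.

- Every proper loss admits calibration error $\epsilon$ and average excess loss $\epsilon^2$ in $O(\epsilon^{-3})$ rounds. The constant depends only on the loss of the forecast $1/2$. This answers the question of Hu, Tian and Yang.
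- One algorithm gives a relative-entropy regret bound for all proper losses and all times simultaneously (Theorem 1). Serving any $k$ losses costs a factor $\log k$, and serving all bounded $L$-Lipschitz losses costs a factor $\log L$ (Corollary 1).
- A uniformly bounded family of proper losses can be served by one recalibrator exactly when it is totally bounded on compact subsets of $(0,1)$ (Theorem 2).
- For the Lipschitz family we determine the optimal regret up to an absolute constant (Theorem 3).

## 2 Background

We write $\mathbb I_\theta$ for the indicator of a set $\theta$, and $\sigma(v)=\min\{v,1-v\}$.

### 2.1 Proper Losses

A loss is a function $\ell:\{0,1\}\times D\to[0,\infty)$, where $D=[0,1]$ or $D=(0,1)$. The second domain accommodates losses that diverge at the endpoints, such as the log-loss. Statements about such losses concern baseline forecasts in $(0,1)$. Put
$$g(p)=\ell(0,p)-\ell(1,p),\qquad \ell(\mu,p)=\mathbb E_{y\sim\mathrm{Ber}(\mu)}\,\ell(y,p)=\ell(0,p)-\mu g(p).$$

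**Definition 1.** The loss $\ell$ is *proper* if $\ell(\mu,\mu)\le\ell(\mu,p)$ for all $\mu,p\in D$.

For $q<p$, properness at $q$ and at $p$ gives
$$q\,\big(g(p)-g(q)\big)\le \ell(0,p)-\ell(0,q)\le p\,\big(g(p)-g(q)\big).\tag{1}$$
In particular, $g$ is nondecreasing.

A *cut* is a set $\theta=(v,1]$ or $\theta=[v,1]$ with $0<v<1$. Throughout, $v$ denotes the threshold of the cut $\theta$. The set $\Theta$ of cuts consists of two copies of $(0,1)$ and carries their Borel structure. Let
$$\Delta_\theta(p,q)=\mathbb I_\theta(p)-\mathbb I_\theta(q),\qquad r_\theta(y,p,q)=\frac{(v-y)\,\Delta_\theta(p,q)}{\sigma(v)}.$$
A cut *separates* $p$ and $q$ if $\Delta_\theta(p,q)\ne0$. It *splits* an interval if it separates two of its points. A *prior* is a probability measure on $\Theta$. The *uniform prior* is Lebesgue measure on the cuts $(v,1]$.

### 2.2 Calibration and Supermartingales

The cumulative $\ell_1$ calibration error of forecasts $p_t$ on outcomes $y_t$ is
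$$\mathrm{Cal}_T=\sum_{x}\Big|\sum_{t\le T:\,p_t=x}(y_t-x)\Big|,$$
where $x$ ranges over the values forecast. Thus $\mathrm{Cal}_T/T$ is the error $C_T^1$ of Kuleshov and Ermon. As in Hu, Tian and Yang, forecasts need not lie on a fixed grid.

We use two standard inequalities. *Ville's inequality* says that a nonnegative supermartingale with constant initial value $W_0$ satisfies $\mathbb P(\sup_tW_t\ge c)\le W_0/c$. The *change of measure inequality* says that for probability measures $\rho,\pi$ and measurable $f$ bounded above,
$$\int f\,d\rho\le \mathrm{KL}(\rho\|\pi)+\ln\int e^f\,d\pi.\tag{2}$$

## 3 Online Recalibration

In each round $t=1,2,\dots$:

1. The baseline model announces a forecast $q_t\in[0,1]$.
2. The recalibrator chooses a distribution over forecasts.
3. Nature chooses $y_t\in\{0,1\}$.
4. A forecast $p_t$ is drawn from the distribution, and $p_t,y_t$ are revealed.

An adversary controls $q_t$ and $y_t$. It may use the whole past and the distribution in step 2. The cumulative regret is
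$$\mathrm{Reg}_T(\ell)=\sum_{t\le T}\big(\ell(y_t,p_t)-\ell(y_t,q_t)\big).$$

**Definition 2.** An algorithm *$(\alpha,\beta)$-recalibrates* a family $\mathcal L$ of losses at horizon $T$ if, against every adversary,
$$\mathbb E\,\mathrm{Cal}_T\le\alpha T\qquad\text{and}\qquad\mathbb E\sup_{\ell\in\mathcal L}\mathrm{Reg}_T(\ell)\le\beta T.$$

For a single loss this is the definition of Hu, Tian and Yang.

## 4 An Algorithm for Online Recalibration

The algorithm has three parameters: an accuracy $\epsilon$ such that $1/\epsilon\ge4$ is an integer, an integer $N\ge1/\epsilon$, and a prior $\pi$. Let $\Gamma=\{\epsilon,2\epsilon,\dots,1-\epsilon\}$.

To see the idea, suppose that the mean $\mu$ of the next outcome were known. If $\mu$ is far from $q_t$, we move toward it but stop about $\epsilon$ short. Every threshold that we cross then gains at least $\epsilon$ in expectation, which pays for its variance. If $\mu$ is close to $q_t$, we round $q_t$ within a small cell, which affects only the thresholds inside that cell. Cells are divided after a limited number of visits, so a typical threshold is affected rarely. The minimax theorem removes the need to know $\mu$.

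**Cells.** Define the strictly increasing function
$$G(x)=x+\int\frac{\mathbb I_\theta(x)}{\max\{\sigma(v),\epsilon\}}\,d\pi(\theta).$$
A *cell of depth $d\ge0$* is a nonempty set of the form
$$\{x\in[\epsilon,1-\epsilon]:\ i\le N2^dG(x)<i+1\},\qquad i\in\mathbb Z.$$
The cells of each depth are intervals that partition $[\epsilon,1-\epsilon]$. Each is the union of at most two cells of the next depth, its *children*. We regard cells of different depths as distinct.

**Potential.** In each round the algorithm computes a rounded baseline $\hat q_t$. Let $\bar p$ be the point of $[\epsilon,1-\epsilon]$ nearest to $p$, and let $\lambda(v)=\epsilon/(2\sigma(v))$. Define
$$R_t(\theta)=\sum_{s\le t}r_\theta(y_s,p_s,q_s),\qquad k_t(\theta)=\sum_{s\le t}|\Delta_\theta(\hat q_s,q_s)|,\qquad S_t(x)=\sum_{s\le t:\,\bar p_s=x}(y_s-x).$$
The potential is $W_t=\Phi_t+\Psi_t$, where
$$\Phi_t=\int\exp\Big(\frac\epsilon2R_t(\theta)-\frac{3\epsilon^2k_t(\theta)}{\sigma(v)}\Big)d\pi(\theta),\qquad \Psi_t=e^{-3\epsilon^2t}\prod_{x\in[\epsilon,1-\epsilon]}\big[\cosh(\lambda(x)S_t(x))\big]^{\sigma(x)}.$$
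Only finitely many factors differ from $1$, and $W_0=2$. We write $W_t(p,y)$ for the value that $W_t$ takes if $p_t=p$ and $y_t=y$.

> **Algorithm 1: Recalibration with a prior over thresholds**
>
> Activate all cells of depth $0$. Then, for $t=1,2,\dots$:
>
> 1. Observe $q_t$. If $q_t\notin[\epsilon,1-\epsilon]$, set $\hat q_t=q_t$.
> 2. Otherwise *visit* the active cell $I$ that contains $q_t$. On the first visit to $I$, record $x_I=q_t$. Set $\hat q_t=x_I$.
> 3. Choose a distribution $P_t$ on $\Gamma\cup\{\hat q_t\}$ such that $\mathbb E_{p\sim P_t}W_t(p,y)\le W_{t-1}$ for both $y=0$ and $y=1$.
> 4. Output $p_t\sim P_t$ and observe $y_t$.
> 5. If a cell $I$ has just received visit number $\lceil\sigma(x_I)/\epsilon^2\rceil$, deactivate it and activate its children.

Every candidate forecast equals $q_t$ or lies in $[\epsilon,1-\epsilon]$. Hence $\Delta_\theta\ge0$ when $v<\epsilon$, and $\Delta_\theta\le0$ when $v>1-\epsilon$. It follows that $r_\theta\le1/\epsilon$ for every cut, so $\Phi_t$ is finite. Lemma 4 shows that step 3 is feasible.

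### 4.1 Calibration and Accuracy of the Algorithm

**Notation.** Let $\mathcal V_T$ be the set of cells visited in the first $T$ rounds. Let $D_T(\theta)$ be the number of these cells that $\theta$ splits. A cell has length at most $1/N\le\epsilon$, and $\sigma\ge\epsilon$ on it. Therefore
$$\sigma(x)\le2\sigma(x')\quad\text{for all }x,x'\text{ in the closure of one cell.}\tag{3}$$

**Recalibration with proper losses.** We assume nothing about a loss beyond Definition 1. The first lemma is a version of the representation of Schervish (1989). We prove it because jumps and endpoints matter here.

**Lemma 1.** *For every proper loss $\ell$ there is a measure $\nu_\ell$ on $\Theta$, of total mass $|\ell|\le\ell(0,\frac12)+\ell(1,\frac12)$, such that for all $y\in\{0,1\}$, $p\in(0,1)$ and $q\in D$,*
$$\ell(y,p)-\ell(y,q)\le\int r_\theta(y,p,q)\,d\nu_\ell(\theta).$$

*Proof.* Define a measure $\gamma$ on $\Theta$ from the nondecreasing function $g$. Put the continuous part of its Stieltjes measure on the cuts $(v,1]$. Add mass $g(v)-g(v-)$ at $[v,1]$ and mass $g(v+)-g(v)$ at $(v,1]$.

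For $0<q<p<1$, the cuts separating $p$ and $q$ have thresholds in $[q,p]$ and total mass $g(p)-g(q)$. Sum (1) over a partition of $[q,p]$ and let the mesh tend to zero. This gives $\ell(0,p)-\ell(0,q)=\int v\,\Delta_\theta(p,q)\,d\gamma$. Consequently,
$$\ell(y,p)-\ell(y,q)=\int(v-y)\,\Delta_\theta(p,q)\,d\gamma\qquad\text{for all }p,q\in(0,1).\tag{4}$$

Set $d\nu_\ell=\sigma(v)\,d\gamma$. Taking $y=0$, $p=\frac12$ and $q\downarrow0$ in (4) shows that the cuts containing $\frac12$ have $\nu_\ell$-mass at most $\ell(0,\frac12)$. Symmetrically, the other cuts have mass at most $\ell(1,\frac12)$.

It remains to treat the endpoints when $D=[0,1]$. By (1), $\ell(0,q)\to\ell(0,0)$ as $q\downarrow0$, and $\ell(1,q)\le\ell(1,0)$. The claim for $q=0$ now follows from (4) by monotone convergence. The case $q=1$ is symmetric. ∎

When $|\ell|>0$, let $\rho_\ell=\nu_\ell/|\ell|$. For the misclassification loss, $\nu_\ell$ is a point mass. For the squared loss, it has density $2\sigma(v)$ with respect to the uniform prior. For the log-loss, it has density $1/\max\{v,1-v\}\le2$, although the loss is unbounded.

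The next lemma limits the growth of the partition.

**Lemma 2.** *For every $T$,*
$$\sum_{I\in\mathcal V_T}\sigma(x_I)\le11N+4\epsilon^2T\qquad\text{and}\qquad\int2^{D_T(\theta)}d\pi(\theta)\le23+\frac{8\epsilon^2T}N.$$

*Proof.* Let $x_1<\dots<x_m$ be the recorded points of the visited cells of depth $0$. For $j\le m-2$ we have $G(x_{j+2})-G(x_j)>1/N$.

At most $4N$ of these indices satisfy $x_{j+2}-x_j\ge1/(2N)$. They contribute at most $2N$ to $\sum_j\sigma(x_j)$. For any other $j\le m-2$, let $E_j$ be the set of cuts separating $x_j$ and $x_{j+2}$. Then $\int_{E_j}d\pi/\sigma(v)>1/(2N)$. On $E_j$ we have $\sigma(v)\ge\sigma(x_j)-\epsilon/2\ge\sigma(x_j)/2$, so $\sigma(x_j)\le4N\pi(E_j)$. A cut lies in at most two of the sets $E_j$, so these indices contribute at most $8N$. The last two indices contribute at most $1$. Depth $0$ therefore contributes at most $11N$.

Every other visited cell is a child of a cell $I$ that received at least $\sigma(x_I)/\epsilon^2$ visits. By (3), the children of $I$ contribute at most $4\sigma(x_I)$. There are at most $T$ visits in all, which proves the first bound.

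Now let $I\in\mathcal V_T$ have depth $d(I)$, and let $E_I$ be the set of cuts that split it. Exhausting $I$ by closed intervals gives
$$\int_{E_I}\frac{d\pi}{\sigma(v)}\le\sup_{x,x'\in I}|G(x)-G(x')|\le\frac1{N2^{d(I)}}.$$
By (3), $2^{d(I)}\pi(E_I)\le2\sigma(x_I)/N$.

A cut splits at most one cell of each depth. If it splits a visited cell, it also splits every ancestor of that cell, and the ancestors were visited. The visited cells that it splits thus have depths $0,\dots,D_T(\theta)-1$, so
$$2^{D_T(\theta)}=1+\sum_{I\in\mathcal V_T:\ \theta\in E_I}2^{d(I)}.$$
Integrate and apply the first bound. ∎

We next bound the exponential moments that arise in one round.

**Lemma 3.** *Let $0<v<1$, $\lambda=\lambda(v)$ and $y\sim\mathrm{Ber}(\mu)$.*

*(a) If $v\in[\epsilon,1-\epsilon]$ and $|\mu-v|\le3\epsilon$, then $\mathbb E\,e^{\pm\lambda(v-y)}\le e^{3\epsilon^2/\sigma(v)}$.*

*(b) If $\mu\ge v+\epsilon$, then $\mathbb E\,e^{\lambda(v-y)}\le1$. If $\mu\le v-\epsilon$, then $\mathbb E\,e^{\lambda(y-v)}\le1$.*

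*Proof.* Let $d=|\mu-v|$, and suppose first that $v\in[\epsilon,1-\epsilon]$. Then $\lambda\le\frac12$, and
$$\mathbb E(v-y)^2=v(1-v)+(\mu-v)(1-2v)\le\sigma(v)+d.$$
Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E\,e^{\pm\lambda(v-y)}\le1\pm\lambda(v-\mu)+\lambda\,\frac{\epsilon+d}2.$$
In case (a), the right side is at most $1+5\lambda\epsilon\le e^{3\epsilon^2/\sigma(v)}$. In case (b), with the stated sign, it equals $1+\lambda(\epsilon-d)/2\le1$.

By symmetry, the only remaining case is $\mu\ge v+\epsilon$ with $v<\epsilon$. Here $\lambda v=\epsilon/2$, so $\mu\ge v(1+\lambda)$. Using $1-e^{-\lambda}\ge\lambda/(1+\lambda)$,
$$\mathbb E\,e^{\lambda(v-y)}=e^{\lambda v}\big(1-\mu(1-e^{-\lambda})\big)\le e^{\lambda v}(1-\lambda v)\le1.\qquad∎$$

**Lemma 4.** *Step 3 of Algorithm 1 is always feasible. Against any adversary, $Z=\ln\sup_{t\ge0}W_t$ satisfies $\mathbb P(Z>z)\le2e^{-z}$ for all $z$, and $\mathbb EZ<2$.*

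*Proof.* Fix the past and $q=q_t$. By the minimax theorem for finite matrix games, it suffices to find, for each $\mu\in[0,1]$, a candidate $p$ with $\mathbb E_{y\sim\mathrm{Ber}(\mu)}W_t(p,y)\le W_{t-1}$. We distinguish three cases.

- If $|\mu-q|\le2\epsilon$, take $p=\hat q_t$.
- If $\mu>q+2\epsilon$, take the multiple of $\epsilon$ in $(\mu-2\epsilon,\mu-\epsilon]$. It exceeds $q$ and lies in $\Gamma$.
- If $\mu<q-2\epsilon$, take the multiple of $\epsilon$ in $[\mu+\epsilon,\mu+2\epsilon)$. It is below $q$ and lies in $\Gamma$.

Consider the integrand of $\Phi$ at a cut $\theta$. If $\theta$ does not separate $p$ and $q$, the integrand cannot increase. Suppose that it does, so that $\frac\epsilon2r_\theta=\pm\lambda(v)(v-y)$.

In the first case, $p$ and $q$ lie in one cell. Hence $v\in[\epsilon,1-\epsilon]$ and $|\mu-v|\le3\epsilon$. Also $k_t(\theta)=k_{t-1}(\theta)+1$, which cancels the factor in Lemma 3(a). In the second case, $\Delta_\theta=1$ and $v\le p\le\mu-\epsilon$, so Lemma 3(b) applies. The third case is symmetric. Thus $\mathbb E\Phi_t\le\Phi_{t-1}$.

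In all three cases $x=\bar p$ satisfies $|\mu-x|\le3\epsilon$. Lemma 3(a) gives
$$\mathbb E\cosh(\lambda(x)S_t(x))\le e^{3\epsilon^2/\sigma(x)}\cosh(\lambda(x)S_{t-1}(x)).$$
The map $u\mapsto u^{\sigma(x)}$ is concave, and no other factor of the product changes. Jensen's inequality therefore gives $\mathbb E\Psi_t\le\Psi_{t-1}$. This proves feasibility.

Since $y_t$ is chosen before $p_t$ is drawn, $W_t$ is a nonnegative supermartingale. Ville's inequality gives the tail bound, and integrating it gives $\mathbb EZ\le1+\ln2$. ∎

**Accuracy and calibration.** Each half of the potential yields one guarantee.

**Lemma 5 (Accuracy).** *For every $T$ and every probability measure $\rho$ on $\Theta$,*
$$\int R_T\,d\rho\le\frac2\epsilon\Big(12\,\mathrm{KL}(\rho\|\pi)+11\ln\Big(23+\frac{8\epsilon^2T}N\Big)+Z\Big).$$

*Proof.* Each round counted by $k_T(\theta)$ visits a cell that $\theta$ splits. Since $\sigma(x_I)/\epsilon^2\ge4$, a cell $I$ receives at most $\frac54\sigma(x_I)/\epsilon^2$ visits. By (3), $3\epsilon^2k_T(\theta)/\sigma(v)\le7.5\,D_T(\theta)$. Inequality (2) and the bound $\ln\Phi_T\le Z$ now give
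$$\frac\epsilon2\int R_T\,d\rho\le\mathrm{KL}(\rho\|\pi)+Z+7.5\int D_T\,d\rho.$$
A second use of (2), together with Lemma 2, gives
$$(\ln2)\int D_T\,d\rho\le\mathrm{KL}(\rho\|\pi)+\ln(23+8\epsilon^2T/N).$$
The claim follows because $7.5/\ln2<11$. ∎

**Lemma 6 (Calibration).** *For every $T$, $\ \mathrm{Cal}_T\le14\epsilon T+(16N+2Z)/\epsilon$.*

*Proof.* Every $\bar p_t$ is a point of $\Gamma$ or a recorded point $x_I$. By Lemma 2, the sum of $\sigma(x)$ over these points is at most $11.5N+4\epsilon^2T$. From $\ln\cosh u\ge|u|-\ln2$ and $\ln\Psi_T\le Z$ we get
$$\frac\epsilon2\sum_x|S_T(x)|\le Z+3\epsilon^2T+(11.5N+4\epsilon^2T)\ln2\le Z+6\epsilon^2T+8N.$$

A forecast value $x\in(\epsilon,1-\epsilon)$ contributes $|S_T(x)|$ to $\mathrm{Cal}_T$. The values in $[0,\epsilon]$ together contribute at most
$$\sum_{t:\,p_t\le\epsilon}(y_t+p_t)\le S_T(\epsilon)+2\epsilon\,\#\{t:p_t\le\epsilon\}.$$
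The values in $[1-\epsilon,1]$ are symmetric. Hence $\mathrm{Cal}_T\le\sum_x|S_T(x)|+2\epsilon T$. ∎

We can now state the main result.

**Theorem 1.** *Run Algorithm 1 with any prior $\pi$ against any adversary. There is a random variable $Z\ge0$, with $\mathbb P(Z>z)\le2e^{-z}$ and $\mathbb EZ<2$, such that for all $T$ and all proper losses $\ell$ simultaneously,*
$$\mathrm{Cal}_T\le14\epsilon T+\frac{16N+2Z}\epsilon,$$
$$\mathrm{Reg}_T(\ell)\le\frac{2|\ell|}\epsilon\Big(12\,\mathrm{KL}(\rho_\ell\|\pi)+11\ln\Big(23+\frac{8\epsilon^2T}N\Big)+Z\Big).$$
*Here $|\ell|\le\ell(0,\frac12)+\ell(1,\frac12)$, and the second bound is read as $0$ when $|\ell|=0$.*

*Proof.* If $p_t\in\{0,1\}$, then $p_t=q_t$, and the round contributes nothing to $\mathrm{Reg}_T$ or $R_T$. Applying Lemma 1 to the other rounds gives $\mathrm{Reg}_T(\ell)\le\int R_T\,d\nu_\ell$. Now use Lemmas 4, 5 and 6. ∎

For a given proper loss, take $\pi=\rho_\ell$ and $N=1/\epsilon$. Then almost surely $\limsup_T\mathrm{Cal}_T/T\le14\epsilon$ and $\mathrm{Reg}_T(\ell)\le O(\log T)$. This extends the main theorem of Kuleshov and Ermon to all proper losses, and replaces its cumulative regret of order $\epsilon T$ by a logarithmic one. When the horizon is known, the logarithm disappears.

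**Corollary 1.** *Let $T\ge\epsilon^{-3}$ and $N=\lceil\epsilon^2T\rceil$. Then $\mathbb E\,\mathrm{Cal}_T\le35\epsilon T$ for every prior. Let $\mathcal L$ be a family of proper losses with $|\ell|\le2$. With a suitable prior, $\mathbb E\sup_{\ell\in\mathcal L}\mathrm{Reg}_T(\ell)$ is at most an absolute constant times:*

*(a) $\epsilon^{-1}\ln(2k)$, if $\mathcal L$ consists of $k$ losses;*

*(b) $\epsilon^{-1}\ln L$, if $L\ge2$ and every $\nu_\ell$ has density at most $L$ with respect to the uniform prior;*

*(c) $\epsilon^{-1}\ln(|Q|/\epsilon)$, for arbitrary $\mathcal L$, if all $q_t$ lie in a known finite set $Q$.*

*Case (b) covers the log-loss and all $L$-Lipschitz proper losses with values in $[0,1]$. Its algorithm does not depend on $L$.*

*Proof.* Since $\epsilon^2T\ge4$, we have $N\le\frac54\epsilon^2T$ and $4/\epsilon\le\epsilon T$. This gives the calibration bound. The logarithm in Theorem 1 is at most $\ln31$.

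(a) Let $\pi$ be the average of the measures $\rho_\ell$, ignoring losses with $|\ell|=0$. Then $\mathrm{KL}(\rho_\ell\|\pi)\le\ln k$.

(b) With the uniform prior, $|\ell|\,\mathrm{KL}(\rho_\ell\|\pi)\le|\ell|\ln(L/|\ell|)\le2\ln L+1$. If $\ell$ is $L$-Lipschitz, then $g$ is $2L$-Lipschitz, so $\nu_\ell$ has density $\sigma g'\le L$.

(c) All $q_t$ and $p_t$ lie in $Q'=Q\cup\Gamma\cup\{0,1\}$. Let $\pi$ be uniform on the cuts with thresholds in $Q'\cap(0,1)$. Lemma 5, applied to point masses, bounds $R_T$ on these cuts by a common nonnegative quantity $B=O((\ln|Q'|+Z)/\epsilon)$.

Any other cut $\theta$ has threshold $v=\beta x+(1-\beta)x'$, where $0<\beta<1$ and $x<x'$ are consecutive points of $Q'$. It agrees with both $(x,1]$ and $[x',1]$ on $Q'$. Writing $\Delta_t=\Delta_\theta(p_t,q_t)$, we get
$$\sigma(v)R_T(\theta)=\beta\sum_t(x-y_t)\Delta_t+(1-\beta)\sum_t(x'-y_t)\Delta_t\le\big(\beta\sigma(x)+(1-\beta)\sigma(x')\big)B.$$
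The inequality also holds when $x=0$. In that case $\Delta_t\ge0$, because $p_t=0$ only if $q_t=0$, so the first sum is nonpositive. The case $x'=1$ is symmetric. By concavity of $\sigma$, $R_T(\theta)\le B$ for every cut. Hence $\mathrm{Reg}_T(\ell)\le|\ell|B$. ∎

After rescaling $\epsilon$ and $\ell$, case (a) with $k=1$ shows that **every proper loss can be $(\epsilon,\epsilon^2)$-recalibrated in $O((1+|\ell|)\,\epsilon^{-3})$ rounds.**

**Families that admit recalibration.** Kuleshov and Ermon showed that a loss must be proper to admit recalibration. Theorem 1 shows that this is enough for one loss. A family of losses needs a further condition.

Call $\mathcal L$ *locally totally bounded* if, for every $a\in(0,\frac12)$, its restriction to $\{0,1\}\times[a,1-a]$ is totally bounded in the supremum norm.

**Theorem 2.** *Let $\mathcal L$ be a family of proper losses $\{0,1\}\times[0,1]\to[0,1]$.*

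*(i) If $\mathcal L$ is locally totally bounded, then for every $\zeta>0$ it can be $(\zeta,\zeta)$-recalibrated at all sufficiently large horizons.*

*(ii) Otherwise there is $c>0$ with the following property. For every $T$ and every algorithm, some fixed sequence $(q_t,y_t)_{t\le T}$ and some $\ell\in\mathcal L$ satisfy $\mathbb E[2\,\mathrm{Cal}_T+\mathrm{Reg}_T(\ell)]\ge cT$.*

The proof is in Appendix A. The family of all proper losses with values in $[0,1]$ falls under (ii), since it contains a cost-weighted misclassification loss for each threshold. The restriction on the baseline in Corollary 1(c) therefore cannot be dropped.

**Convergence rates.** Let $\mathcal L_L$ be the family of proper losses with values in $[0,1]$ that are $L$-Lipschitz in the forecast. Table 1 compares the known horizons.

| Method | Losses covered | Rounds |
|---|---|---|
| Kuleshov and Ermon (2017) | one loss, Lipschitz-type conditions | $O(\epsilon^{-8})$ |
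| Okoroafor, Kleinberg and Sun (2024) | one Lipschitz loss | $O(\epsilon^{-4})$ |
| Hu, Tian and Yang (2026) | one $L$-Lipschitz loss | $\mathrm{poly}(L)\,\epsilon^{-3}$ |
| Algorithm 1 | any one proper loss | $O(\epsilon^{-3})$ |
| Algorithm 1 | any $k$ proper losses at once | $O(\epsilon^{-3}\log 2k)$ |
| Algorithm 1 | all of $\mathcal L_L$ and the log-loss at once | $O(\epsilon^{-3}\log L)$ |

*Table 1: Rounds sufficient for $(\epsilon,\epsilon^2)$-recalibration. The first two rates are for the squared loss, as tabulated by Hu, Tian and Yang. The last three use the scaling $|\ell|\le2$.*

The factor $\log L$ is necessary. Let $\mathcal R(T,\epsilon,L)$ be the infimum of $\beta T$ over all $\beta$ such that $\mathcal L_L$ can be $(\epsilon,\beta)$-recalibrated at horizon $T$.

**Theorem 3.** *For all real $0<\epsilon\le1/96$, all $T\ge(36/\epsilon)^3$ and all $L\ge4$,*
$$\mathcal R(T,\epsilon,L)=\Theta\Big(\min\Big\{\frac{\ln L}\epsilon,\ \sqrt{T\ln L},\ T\Big\}\Big),$$
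*with absolute constants. The lower bound holds even against fixed sequences and with $\sup_\ell\mathbb E$ in place of $\mathbb E\sup_\ell$.*

The proof is in Appendix B.

## 5 Previous Work

The closest results are those of Kuleshov and Ermon (2017), Okoroafor, Kleinberg and Sun (2024), and Hu, Tian and Yang (2026). The last paper also treats $\ell_2$ calibration, calibeating and multiple baselines, which we do not consider. Calibration without a baseline goes back to Foster and Vohra (1998). Its cumulative error can be made polynomially smaller than $T^{2/3}$ (Dagan et al. 2025; Noarov 2026).

Guarantees for many losses at once are studied in U-calibration (Kleinberg et al. 2023), omniprediction (Okoroafor, Kleinberg and Kim 2025) and proper calibeating (Foster and Hart 2026). Threshold decompositions are a standard tool in this literature. Okoroafor (2026) obtains fast swap-agnostic rates for Lipschitz proper losses, including finite families and the convex Lipschitz family.

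Liu, Luo and Ratliff (2026) use bisection over thresholds to show that omniprediction against a finite benchmark class is impossible for all bounded proper losses. They also prove an $\Omega(T^{1/3})$ lower bound for Lipschitz proper losses. Theorem 2(ii) uses the same bisection idea. In our problem there is only one benchmark, which could be copied at zero regret, so the obstruction has to come from calibration.

Several other ingredients are borrowed. Forecasting by controlling a mixture of supermartingales is defensive forecasting (Vovk, Takemura and Shafer 2005; Chernov et al. 2010). The reduction to a known mean is the minimax argument of Hart (2025). Very small regret to one distinguished comparator appears in Even-Dar et al. (2008). Adaptively refined grids are used for multicalibration by Huang et al. (2026).

The lower bound in Theorem 3 combines two known devices. One is the blockwise bisection of Ben-David, Pál and Shalev-Shwartz (2009). The other is the use of a squared loss to keep forecasts near the true means, taken from Hu, Tian and Yang, who build on Collina et al. (2026).

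## 6 Discussion and Conclusion

**Computation.** Each round solves a matrix game with at most $1/\epsilon$ rows and two columns. Its entries, and the values of $G$, require one-dimensional integrals against $\pi$, which our analysis treats as exact. For a finitely supported prior, as in Corollary 1(c), they are finite sums.

**Scope.** Our results concern binary outcomes and $\ell_1$ calibration. Theorem 3 does not cover horizons below order $\epsilon^{-3}$. We do not claim that $\epsilon^{-3}$ is optimal for each individual loss. It is optimal as a guarantee for all proper losses, by the squared-loss lower bound of Hu, Tian and Yang.

**Conclusion.** Properness alone suffices for online recalibration at the rate previously known for Lipschitz losses. When the loss is unknown, the additional regret is bounded by a relative entropy between distributions of decision thresholds. For the Lipschitz family, the resulting logarithmic cost is unavoidable.

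## Appendix A: Proof of Theorem 2

**Part (i).** Fix $a\in(0,\frac12)$, and let $x'$ denote the point of $[a,1-a]$ nearest to $x$. Since $|g|\le1$, inequality (1) gives
$$\ell(y,x')\le\ell(y,x)+2a\qquad\text{for all }\ell\in\mathcal L.$$
Choose an $a$-net $\ell_1,\dots,\ell_k\in\mathcal L$ on $\{0,1\}\times[a,1-a]$. Run the algorithm of Corollary 1(a) for these losses on the baseline $q_t'$. When it produces $p_t$, output $p_t'$.

This last step increases $\mathrm{Cal}_T$ by at most $aT$. If $\ell_i$ is within $a$ of $\ell$, then
$$\begin{aligned}\ell(y_t,p_t')-\ell(y_t,q_t)&\le\ell(y_t,p_t')-\ell(y_t,q_t')+2a\\&\le\ell_i(y_t,p_t')-\ell_i(y_t,q_t')+4a\\&\le\ell_i(y_t,p_t)-\ell_i(y_t,q_t')+6a.\end{aligned}$$
Thus $\mathbb E\,\mathrm{Cal}_T\le(35\epsilon+a)T$ and $\mathbb E\sup_\ell\mathrm{Reg}_T(\ell)\le6aT+O(\epsilon^{-1}\ln2k)$. Take $a$ and $\epsilon$ small, and then $T$ large.

**Part (ii).** Suppose total boundedness fails on $[a,1-a]$. We have $\ell(y,p)=H(p)+(p-y)g(p)$, where $H(p)=\min_x\ell(p,x)$. The functions $H$ are $1$-Lipschitz with values in $[0,1]$, so they form a totally bounded set. The functions $g$ therefore do not. Hence there are $\alpha>0$ and losses $\ell_1,\ell_2,\dots\in\mathcal L$ whose functions $g_i$ are pairwise more than $2\alpha$ apart on $[a,1-a]$.

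*Extracting thresholds.* For $i<j$, choose $x_{ij}\in[a,1-a]$ and a level $u\in\alpha\mathbb Z\cap[-1,1]$ such that one of $g_i(x_{ij}),g_j(x_{ij})$ is at most $u$ and the other is at least $u+\alpha$. Color the pair by $u$ and by which value is larger. There are finitely many colors. By the infinite Ramsey theorem, we may pass to a subsequence in which all pairs have the same color. Put $x_i=x_{i,i+1}$.

Suppose the smaller index has the larger value. Then
$$g_{i+1}(x_i)\le u<u+\alpha\le g_{i+1}(x_{i+1}),$$
so $x_i<x_{i+1}$. Monotonicity of each $g_j$ gives
$$g_j(x_i)\ge u+\alpha\ \text{ for }j\le i,\qquad g_j(x_i)\le u\ \text{ for }j>i.\tag{5}$$
In the other case the $x_i$ decrease, and (5) holds on any finite stretch after its order is reversed.

In both cases the $x_i$ converge to some $\mu\in[a,1-a]$. Taking a stretch far enough along the sequence, we obtain losses $\ell_1,\dots,\ell_{2^T}$ and points $x_1,\dots,x_{2^T-1}$ that satisfy (5), with every point within $\alpha a/8$ of $\mu$.

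*The sequence.* Draw $y_t\sim\mathrm{Ber}(\mu)$ independently, and put $\xi_t=y_t-\mu$. Maintain an interval of indices, initially $\{1,\dots,2^T\}$. In round $t$, let $i$ be the last index of its lower half and set $q_t=x_i$. Keep the lower half if $y_t=1$, and the upper half otherwise.

Let $\ell$ be the loss that survives, with associated function $g$. Then
$$\mathrm{Reg}_T(\ell)=\sum_t\big(\ell(\mu,p_t)-\ell(\mu,q_t)\big)+\sum_t\xi_tg(q_t)-\sum_t\xi_tg(p_t).$$
By properness and (1), each term of the first sum is at least $-2|q_t-\mu|\ge-\alpha a/4$.

By (5), $\xi_t\big(g(q_t)-u-\frac\alpha2\big)\ge\frac\alpha2|\xi_t|$. Since $\mathbb E\xi_t=0$ and $\mathbb E|\xi_t|=2\mu(1-\mu)\ge a$, the second sum has expectation at least $\alpha aT/2$.

Grouping rounds by forecast and using $|g|\le1$, we bound the third sum by $\mathrm{Cal}_T+\sum_t|p_t-\mu|$. Moreover,
$$\mathbb E\sum_t|p_t-\mu|=\mathbb E\sum_t\operatorname{sign}(p_t-\mu)\,(p_t-y_t)\le\mathbb E\,\mathrm{Cal}_T.$$

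Altogether, $\mathbb E[2\,\mathrm{Cal}_T+\mathrm{Reg}_T(\ell)]\ge\alpha aT/4$. The sequence and the surviving loss are independent of the algorithm's randomness. Some fixed realization of them therefore satisfies the same bound. ∎

## Appendix B: Proof of Theorem 3

**Upper bound.** Run Algorithm 1 with accuracy $\epsilon'=1/\lceil35/\epsilon\rceil\in[\epsilon/36,\epsilon/35]$, the uniform prior, and $N=\lceil\epsilon'^2T\rceil$. Corollary 1(b) gives $\mathbb E\,\mathrm{Cal}_T\le\epsilon T$ and regret $O(\epsilon^{-1}\ln L)$. The regret is also trivially at most $T$. It remains to obtain $O(\sqrt{T\ln L})$ when $\ln L\ge\epsilon^2T$.

In this case let $\eta=\sqrt{(\ln L)/T}\ge\epsilon'$, and replace $\Phi_t$ by
$$\Phi_t'=\int\exp\big(\eta\,\sigma(v)R_t(\theta)-4\eta^2t\big)\,d\pi(\theta).$$
Take the same response $p$ to $\mu$ as in Lemma 4. The increment $(v-y)\Delta_\theta(p,q)$ of $\sigma(v)R_t(\theta)$ has mean at most $3\epsilon'$ and ranges over an interval of length at most $1$. By Hoeffding's lemma, its exponential moment at $\eta$ is at most $\exp(3\eta\epsilon'+\eta^2/8)\le e^{4\eta^2}$. Lemmas 4 and 6 therefore continue to hold.

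For $\ell\in\mathcal L_L$, the measure $\gamma$ of Lemma 1 has mass $m\le2$ and density at most $2L$. If $m=0$, the regret is zero. Otherwise (2) gives
$$\mathrm{Reg}_T(\ell)\le\int\sigma(v)R_T\,d\gamma\le\frac m\eta\Big(\ln\frac{2L}m+Z+4\eta^2T\Big)\le\frac{2\ln L+1+2Z}\eta+8\eta T.$$
The right side does not depend on $\ell$, and its expectation is $O(\sqrt{T\ln L})$.

**Lower bound.** Suppose that on every fixed sequence an algorithm has $\mathbb E\,\mathrm{Cal}_T\le\epsilon T$, and $\mathbb E\,\mathrm{Reg}_T(\ell)\le R$ for every $\ell\in\mathcal L_L$. The zero loss shows that $R\ge0$. Put
$$b=\min\{\lfloor\log_4L\rfloor,T\},\qquad n=\min\Big\{\Big\lfloor\frac1{(96\epsilon)^2}\Big\rfloor,\Big\lfloor\frac Tb\Big\rfloor\Big\},\qquad K=\Big\lfloor\frac T{bn}\Big\rfloor.$$
These are positive integers, and $T/K\le2bn$. The quantity $b\sqrt n$ has the order stated in the theorem, so it suffices to prove $R\ge b\sqrt n/16$.

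*The sequence.* Let $w=2^{-b}$, and let $U\subseteq[\frac14,\frac34]$ be the closed interval of length $w$ centered at $\frac12$. Divide it into intervals $J_1,\dots,J_K$ of length $h=w/K$.

Time is divided into $K$ blocks, each made of $b$ stages of $n$ rounds. In block $k$, let $\mu_t$ be the midpoint of $J_k$. Draw $y_t\sim\mathrm{Ber}(\mu_t)$ independently, and put $\xi_t=y_t-\mu_t$.

During block $k$ we maintain an interval, initially $J_k$. Throughout a stage, $q_t$ is its midpoint. After the stage we keep its left half if the stage's sum of $\xi_t$ is positive, and its right half otherwise. Let $J_k^*$ be the final interval. In rounds left over after the last block, both $\mu_t$ and $q_t$ equal the left endpoint of $U$. In all rounds, $|q_t-\mu_t|\le h/2$.

*The losses.* For a probability measure $\kappa$ on $U$ with density at most $L$, define
$$\ell_\kappa(y,p)=\int\big[(1-y)\,v\,\mathbb I\{p>v\}+y\,(1-v)\,\mathbb I\{p\le v\}\big]\,d\kappa(v).$$
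This loss is $L$-Lipschitz with values in $[0,1]$, and
$$\ell_\kappa(\mu,p)-\ell_\kappa(\mu,q)=\int_q^p(v-\mu)\,d\kappa(v).\tag{6}$$
In particular it is proper.

We use two such measures. The first, $\kappa_0$, is uniform on $U$. The second, $\kappa_1$, is uniform on $\bigcup_kJ_k^*$ and has density $4^b\le L$. Although $\kappa_1$ is random, it is determined by the sequence, which is independent of the algorithm's randomness. Both losses therefore have expected regret at most $R$.

*The first loss limits cancellation of noise.* By (6), $\ell_{\kappa_0}(\mu_t,p)-\ell_{\kappa_0}(\mu_t,\mu_t)$ is nonnegative, and it equals $(p-\mu_t)^2/(2w)$ for $p\in U$. Hence
$$\mathbb E\sum_{t:\,p_t\in U}(p_t-\mu_t)^2\le2wR+\frac{Th^2}4.$$
Let $X(x)=\sum_{t:\,p_t=x}\xi_t$. The triangle and Cauchy–Schwarz inequalities give
$$\mathbb E\sum_{x\in U}|X(x)|\le\mathbb E\,\mathrm{Cal}_T+\mathbb E\sum_{t:\,p_t\in U}|p_t-\mu_t|\le\epsilon T+\sqrt{2wRT}+\frac{Th}2.\tag{7}$$

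*The second loss rewards the baseline.* Let $f_k$ be the distribution function of the uniform law on $J_k^*$. By (6),
$$\mathrm{Reg}_T(\ell_{\kappa_1})=\sum_t\int_{q_t}^{p_t}(v-\mu_t)\,d\kappa_1(v)+\frac1K\sum_{k=1}^K\sum_t\xi_t\big(f_k(q_t)-f_k(p_t)\big).\tag{8}$$
Split each integral at $\mu_t$. The part from $\mu_t$ to $p_t$ is nonnegative. The interval between $q_t$ and $\mu_t$ has length at most $h/2$ and $\kappa_1$-mass at most $1/K$. The first sum is therefore at least $-Th/(2K)$.

Outside the interior of $J_k$, the function $f_k$ is deterministic. Also, $\xi_t$ has mean zero given $p_t$ and $q_t$. Hence the terms $\xi_tf_k(q_t)$ and $\xi_tf_k(p_t)$ whose argument lies outside this interior contribute zero in expectation.

The baseline lies in the interior of $J_k$ only during block $k$. In a stage of that block whose sum of $\xi_t$ is $Y$, we have $f_k(q_t)=\mathbb I\{Y>0\}$. The stage thus contributes $\max\{Y,0\}$ to $\sum_t\xi_tf_k(q_t)$. With $s=\mu_t(1-\mu_t)\ge3/16$, we have $\mathbb EY^2=ns$ and
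$$\mathbb EY^4=3n^2s^2+ns(1-6s)\le3n^2s^2.$$
Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt n/4$. Since $\mathbb EY=0$, it follows that
$$\mathbb E\sum_t\xi_tf_k(q_t)\ge\frac{b\sqrt n}8.$$

The forecasts in the interior of $J_k$ contribute at most $\sum_{x\in\operatorname{int}J_k}|X(x)|$ to $\sum_t\xi_tf_k(p_t)$. These interiors are disjoint. Combining (7), (8) and $T/K\le2bn$, we obtain
$$R\ge\frac{b\sqrt n}8-\frac{\epsilon T+\sqrt{2wRT}+Th}K\ge\frac{b\sqrt n}8-2bn\Big(\epsilon+\sqrt{\frac{2wR}T}+h\Big).$$

If $R>b\sqrt n$, we are done. Otherwise, the bounds $wb\le\frac12$, $n\le\epsilon^{-2}$ and $T\ge\epsilon^{-3}$ give
$$\frac{2wR}T\le\frac{\sqrt n}T\le\epsilon^2\qquad\text{and}\qquad h\le\frac{2wbn}T\le\frac nT\le\epsilon.$$
Since $\epsilon\sqrt n\le1/96$, we conclude that
$$R\ge\frac{b\sqrt n}8-6bn\epsilon\ge\frac{b\sqrt n}{16}.\qquad∎$$
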